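# Undecidability of Collision-Free Coverage for Three Constant-Speed Unicycles in a Polygon with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based coverage controllers for constant-speed unicycle robots (CSURs) have been designed for convex regions, with collisions ignored. This paper shows that no complete method exists once obstacles and collision avoidance are both included. We consider three identical CSURs, modeled as points with a bounded turn rate and a prescribed separation distance. We construct one polygonal region, with holes and algebraic vertices, that contains a square to be covered. Given the initial state, it is undecidable whether the robots can satisfy the constraints forever, and whether they can reach the optimal coverage configuration. In this region, every decidable safety certificate rejects some initial state from which optimal coverage is attainable, and every computable controller violates a constraint from some such state. The results hold for strict and for non-strict constraints, with no uniform margin imposed. In contrast, motion planning among polygons is known to be decidable for one CSUR and for teams of robots that can stop. The case of two CSURs remains open.

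## I. Introduction

Coverage control places a team of robots so that every point of a target region is close to one of them. For robots that can stop, the standard solution drives each robot to the centroid of its Voronoi cell [2]. A fixed-wing aircraft cannot stop. It is modeled as a constant-speed unicycle robot (CSUR), and it serves its cell by orbiting a point called its virtual center [3].

Liu, Zhang, Le, Qin, Liu and Hirche [1] identified *feasibility* as the difficulty peculiar to this model. A controller has to respect hard state constraints with saturated inputs throughout the deployment. They proposed a barrier Lyapunov function for keeping the virtual centers in a convex polygon, and they named nonconvex regions and collision handling as the two directions left open.

Any such extension meets a basic question: from which initial states can the constraints be satisfied at all? One would like a test for these states, a barrier function that describes them, and a controller that succeeds from each of them. Two classical results make this hope reasonable. Motion planning among polygonal obstacles is decidable for one CSUR [4], and also for any number of disk robots that can stop [5].

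This paper shows that none of the three exists for a team of CSURs. There is a fixed polygon with holes and algebraic vertices in which feasibility and attainability of optimal coverage are both undecidable for three identical point robots with a separation constraint (Theorems 1 and 2). In this region:

- no decidable or semialgebraic set of feasible states contains all states from which optimal coverage is attainable;
- no computable controller, even a centralized one, is safe from all those states;
- the deployment time has no computable bound.

The region can also be chosen so that the optimal long-run coverage cost cannot be approximated within a prescribed factor. The successful motions never touch an obstacle, saturate an input, or reach the separation limit, although their margins can be arbitrarily small.

The proof rests on a monotonicity property of virtual centers. In a tight slalom, the amount by which a robot has turned early behaves like a register. The obstacles multiply this number by constants. The robot may waste some of it but cannot regain it. The separation constraint forces the three robots to choose corresponding slaloms. We show that three such unreliable registers simulate a counter machine exactly, because every error can be amplified until a constraint is violated.

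Sec. II reviews related work and Sec. III formulates the problem. Sec. IV designs the region and Sec. V analyzes the motions in it. Sec. VI discusses the scope of the results and Sec. VII concludes.

*Notations:* The plane is identified with $\mathbb C$, with Euclidean inner product $\langle\cdot,\cdot\rangle$. A *pose* is a position together with a heading, and a *state* is a triple of poses. A state is *algebraic* if its positions and unit heading vectors have real algebraic coordinates. Such a state is a finite input for an algorithm. Curves are parameterized by arclength, and a *unit arc* is a circular arc of radius 1.

## II. Related Work

Coverage with CSURs was treated in [3] by a switching law and in [1] by a barrier function. We take the model, the virtual centers and the feasibility question from these papers, but use none of their theorems.

A CSUR with saturated input is a Dubins vehicle [6]. Fortune and Wilfong [4] proved that one can decide whether such a vehicle can move between two poses among polygonal obstacles. Backer and Kirkpatrick [7] gave an algorithm that returns a path, and Ahn et al. [8] described the reachable set in a convex polygon. Finding a shortest path is NP-hard [9], and so is deciding whether a path exists [10]. The ideas of propagating headings between obstacle corners and of storing information in a heading come from [4], [9], [10].

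For robots that can stop, coordinated planning is decidable, in polynomial time for a fixed number of disks [5]. It is PSPACE-hard for an unbounded number of rectangles [11]. Minimizing the makespan is NP-hard already for two squares [12]. For linear control systems, verifying that a polytope is control invariant is coNP-complete [13].

Undecidability is known for hybrid automata [14], including versions with open constraints [15], and for three-dimensional optical systems [16]. In those models, transition rules or optical laws dictate the evolution. Here the robots steer freely, and only static walls and their mutual distances restrict them. We know of no earlier undecidability result for teams of Dubins vehicles among polygons.

We use Minsky's counter machines [17] and an encoding by residue classes in the manner of Conway [18]. Keeping two counts whose errors cannot cancel is a familiar device for Petri nets and lossy counter machines [19], [20]. Here it is combined with error amplification, which excludes infinite erroneous computations as well as finite ones.

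## III. Preliminaries and Problem Formulation

### A. The Dynamic Model of a CSUR

Choose units in which the speed and the maximal turn rate equal 1. Robot $k\in\{1,2,3\}$ obeys

$$\dot\zeta_k=e^{i\theta_k},\qquad \dot\theta_k=u_k, \tag{1}$$

with measurable input $u_k$. Given a compact polygonal region $\Omega$ and a separation distance $d>0$, a motion is *admissible* if at all times

$$|u_k|\le1,\qquad \zeta_k\in\Omega,\qquad |\zeta_k-\zeta_l|\ge d\quad(k\ne l). \tag{2}$$

It is *strict* if its inputs are piecewise constant, $|u_k|<1$, $\zeta_k\in\operatorname{int}\Omega$ and $|\zeta_k-\zeta_l|>d$.

The left and right virtual centers of a robot satisfy

$$z^\pm=\zeta\pm ie^{i\theta},\qquad \dot z^\pm=(1\mp u)e^{i\theta}. \tag{3}$$

The next lemma is a form of the classical fact that a short path of bounded curvature cannot enter its turning disks.

**Lemma 1.** *If $|u|\le1$ and $|t-s|\le\pi/2$, then $|z^-(t)-z^+(s)|\ge2$.*

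*Proof.* A reflection exchanges $z^+$ and $z^-$, so we may assume $t\ge s$. Equality holds at $t=s$. Since $z^-(t)-z^+(t)$ is orthogonal to $e^{i\theta(t)}$, (3) gives

$$\frac{d}{dt}|z^-(t)-z^+(s)|^2=2(1+u(t))\int_s^t(1-u(\tau))\cos(\theta(t)-\theta(\tau))\,d\tau\ge0.\qquad∎$$

### B. The Feasibility Problem

The target region is a square $Q\subset\Omega$, with coverage cost

$$H(\zeta_1,\zeta_2,\zeta_3)=\frac12\int_Q\min_k|\omega-\zeta_k|^2\,d\omega .$$

The points of a minimizer of $H$ are distinct and are the centroids of their Voronoi cells [2]. In particular, they lie in $\operatorname{int}Q$.

**Definition 1.** A state is *feasible* if an admissible motion on $[0,\infty)$ starts from it, and *strictly feasible* if a strict one does. It is *deployable* if it starts a strict motion on $[0,\infty)$ in which, from some time on, the robots fly circles of radius 2 about the points of a minimizer of $H$.

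**Problem 1.** For fixed $\Omega$, $Q$ and $d$, decide whether a given algebraic state is feasible and whether it is deployable. Design a controller that satisfies (2) from every deployable state.

### C. Counter Machines

Let $\varphi(n)\in\{0,1,2\}$ be the output, modulo 3, of the $n$-th Turing machine on input $n$. It is undefined if that machine does not halt, so its domain is undecidable.

For $j\ne j'$, the sets $\varphi^{-1}(j)$ and $\varphi^{-1}(j')$ are *inseparable*: no decidable set contains the first and misses the second. Indeed, a machine that outputs $j'$ on such a set and $j$ elsewhere gives a contradiction at its own index. In particular, each $\varphi^{-1}(j)$ is infinite.

By [17], $\varphi$ is computed by a machine with finitely many counters and control states $0,\dots,S-1$. Each instruction increments a counter, or tests it for zero and decrements it if possible. The machine starts with $n$ in the first counter and zero in the others. It halts in control state $\varphi(n)$ if this is defined, and otherwise runs forever.

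Encode control state $s$ and counter values $n_1,n_2,\dots$ by the integer $S\,2^{n_1}3^{n_2}\cdots+s$, using one prime per counter. Let $x_n$ encode the initial configuration, and let $q$ be $S$ times the product of these primes. Call an integer *halting* if it is congruent to 0, 1 or 2 modulo $S$.

The residue modulo $q$ determines the control state and which counters vanish. Hence one step of the machine is given by

$$f(qm+r)=A_rm+B_r\qquad(m\ge0,\ \ 0\le r<q,\ \ r\text{ not halting}),$$

with integers $A_r\ge1$ and $B_r\ge0$. Since $r>0$ here, there is an integer $L$ with $A_r\le Lq$ and $B_r\le Lr$ for all such $r$. Thus $f(y)\le Ly$. Put $K=2L$.

## IV. Design of the Region

We first simulate the machine with three unreliable registers. We then build a region whose admissible motions obey the same rules.

### A. The Slack Automaton

**Definition 2.** A *slack automaton* is a finite directed multigraph with a start vertex and a final vertex, the latter being the only vertex without outgoing edges. For each register $k\in\{1,2,3\}$:

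- each edge $e$ is either *free* or has a rational *gain* $g_k(e)>0$;
- each vertex may have a *window*, equal to $[1,2]$ or $[-2,-1]$.

A *run* is a walk from the start vertex together with bounded real sequences $w_k(j)$. Each $w_k(j)$ lies in the window of the $j$-th vertex, if there is one. If the next edge has gain $g$ for register $k$, then

$$w_k(j+1)\le g\,w_k(j). \tag{4}$$

A run is *complete* if it is infinite or ends at the final vertex. It is *$\mu$-strict*, for $\mu>0$, if $0<|w_k(j)|\le2$, every window is met at its midpoint, and (4) is strengthened to

$$w_k(j+1)\le g\,\big(w_k(j)-\mu\,w_k(j)^2\big). \tag{5}$$

**Proposition 1.** *There are $\mu>0$ and a slack automaton, whose start vertex has no windows and exactly two outgoing edges $e_0,e_1$, such that runs with initial value*

$$w^n=\big(\tfrac32\,5^{-x_n},\ -\tfrac32\,5^{-x_n},\ 1\big)$$

*have the following properties.*

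1. *If a run is infinite, then $\varphi(n)$ is undefined. If a run begins with $e_\gamma$ and ends at the final vertex, then $\varphi(n)=\gamma$, and the run has at least as many edges as the machine makes steps.*
2. *Unless $\varphi(n)=2$, a complete $\mu$-strict run exists.*

*Proof.* *Construction.* At any moment a register is a *credit*, a *debt* or *spare*. The vertices record these roles. We use three operations.

- To *open* a spare register as a credit (debt), use an edge that is free for it and ends at a vertex where its window is $[1,2]$ (respectively $[-2,-1]$).
- To *add* an integer $j$ to a credit or a debt, use the gain $5^{-j}$.
- To *close* a credit (debt), use an edge of gain $2$ (respectively $1/2$) that ends at a vertex with the same window as at the opening. The register is then spare.

Unless stated otherwise, an edge is free for spare registers and has gain 1 for the others. A *loop* is a self-edge at a vertex without windows. It may be taken any number of times, including zero.

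The *level* $\ell$ of a register is the sum of the integers added since it was opened. Initially register 1 is a credit and register 2 is a debt, both assigned level $x_n$, and register 3 is spare.

The first edge $e_\gamma$ records a guess $\gamma\in\{0,1\}$. The automaton then performs any number of rounds, and may perform the finish in place of any round.

> **Round, part 1.** Open the spare register as a new debt. Loop: add $-1$ to the old debt and $K$ to the new debt. Close the old debt.
>
> **Round, part 2.** Open the spare register as a new credit. Choose a residue $r$ that is not halting. Add $(-r,\ B_r,\ B_r-Kr)$ to the old credit, the new credit and the debt. Loop: add $(-q,\ A_r,\ A_r-Kq)$ to the same three registers. Close the old credit.
>
> **Finish.** Choose a residue $r\equiv\gamma\pmod S$. Add $-r$ to the credit and the debt. Loop: add $-q$ to both. Close both, arriving at the final vertex.

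*Proof of 1).* By (4), a credit always satisfies $w\le2\cdot5^{-\ell}$, and a debt satisfies $w\le-5^{-\ell}$. Closing a credit therefore requires $1\le4\cdot5^{-\ell}$, that is, $\ell\le0$. Closing a debt requires $5^{-\ell}\le4$, that is, $\ell\ge0$. Every loop lowers the level of a debt. Since runs are bounded, no run stays in a loop forever.

Let a round start with credit level $x^+$ and debt level $x^-$. Suppose its two loops are taken $m_1$ and $m$ times, and put $y=qm+r$. The two closings give

$$0\le m_1\le x^-,\qquad y\ge x^+,$$

and the new levels are

$$\tilde x^+=f(y),\qquad \tilde x^-=f(y)-K(y-m_1).$$

Put $\Delta=x^+-x^-$, which is initially zero. Using $f(y)\le Ly$ and $K=2L$, we obtain

$$\tilde\Delta=K(y-m_1)\ge K\Delta,\qquad \tilde x^-\le L\big(m_1-(y-m_1)\big)\le L(x^--\Delta). \tag{6}$$

Thus $\Delta\ge0$ always. Call the round *exact* if $y=m_1$. In that case $x^+=x^-=y$ is not halting, and both new levels equal $f(y)$.

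Suppose a round is not exact, and index the levels after it by $j=0,1,\dots$. Then (6) gives $\Delta_j\ge K^j$ and

$$L^{-j-1}x^-_{j+1}\le L^{-j}x^-_j-2^j .$$

A round can be completed only if $x^-\ge0$, so only finitely many rounds can follow. The finish cannot be completed either, because it requires $x^+\le qm+r\le x^-$.

Hence all rounds of a complete run are exact, and the levels follow the computation $x_n,f(x_n),\dots$. An infinite run has infinitely many rounds, so the machine does not halt. A completed finish shows that the current value is congruent to $\gamma$ modulo $S$, so $\varphi(n)=\gamma$.

*Proof of 2).* Take $\gamma=\varphi(n)$ if this is defined, and $\gamma=0$ otherwise. Perform exact rounds, and finish if the machine halts. All levels are then nonnegative, and every register is closed at level zero.

From its opening to its closing, a register meets boundedly many non-loop edges and at most three loops. Its level is strictly monotone in each loop, with one exception: in part 1, the credit stays at some level $x$ for exactly $x$ steps. Since $x5^{-x}\le1$, the sum of $5^{-\ell}$ over all these edges is at most a constant $C_0$, independent of $n$ and of the round.

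Put $\mu=1/(16C_0)$ and write $w=\nu5^{-\ell}$, starting from $\nu=\pm3/2$. Impose equality in (5) until the closing edge. Each step replaces $\nu$ by $\nu-\mu\nu^25^{-\ell}$. By induction $|\nu|\le2$, and the total decrease of $\nu$, including the term of the closing edge, is at most $4\mu C_0=1/4$.

On the closing edge, the right side of (5) is therefore at least $5/2$ for a credit and at least $-7/8$ for a debt. In both cases the midpoint of the window is allowed. Give a spare register the value 1 wherever it has no window. ∎

### B. The Timetable

We next design nominal curves on which the separation constraint synchronizes the robots. Put $\delta=d/100$ and $\lambda_k=e^{2\pi ik/3}$, and let $R$ be a large integer.

The *home* of robot $k$ is the point $2R\lambda_k$, with heading vector $i\lambda_k$. A *visit* is one lap of the circle

$$t\mapsto R\lambda_k(1-e^{it/R}),\qquad |t|\le\pi R .$$

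It starts and ends at home and passes the origin at $t=0$. Between visits, the robot *waits* by flying laps of circles externally tangent to this circle at home, with radii in $[R/2,R]$. Every waiting time of at least $\pi R$ is possible. The waiting circles of one robot are at distance at least $(\sqrt{13}-2)R$ from all circles of the other robots.

Divide a period $T$ into slots of length $10\pi R$. For each ordered pair $(k,l)$ of distinct robots there are the following slots, in which the third robot waits.

- There is one *spacing slot*. Robot $k$ passes the origin at the middle of the slot, and robot $l$ passes it $3d$ later.
- There is one *agreement slot* $(k,l,e)$ for each edge $e$ of the automaton. Robot $k$ makes a visit if its current edge is $e$, and robot $l$ makes a visit if its current edge is not $e$. Either visit passes the origin at the middle of the slot.

This gives a closed curve of length $T$ for each robot and each edge. By changing the last waiting time, we obtain two *nominal curves*, a short one of length $T-10\delta$ and a long one of length $T+10\delta$.

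A robot *follows* a nominal curve if it stays within $2\delta$ of that curve at equal elapsed times, and its flight time is within $2\delta$ of the length of the curve.

**Proposition 2.** *Let $R$ be large enough, and let each robot $k$ follow one of its nominal curves from time $t_k$.*

1. *If all $|t_k-t_l|\le150\delta$ and the separation constraint holds, then the three curves belong to the same edge, and the arrival times again differ by at most $150\delta$.*
2. *If all $|t_k-t_l|\le50\delta$ and the curves belong to the same edge, then all mutual distances exceed $d$.*

*Proof.* Two robots can be close only if both make a visit in the same slot. Let their nominal passages through the origin be $\tau$ apart, where $|\tau|\le5d$. Let $t$ and $t'=t-\tau$ be their parameters on the two circles.

At equal parameters the distance is $2\sqrt3R\,|\sin(t/2R)|\ge|t|$. So the nominal distance is at least $|t|-|\tau|$. For $|t|\le10d$, its square converges uniformly, as $R\to\infty$, to

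$$|\lambda_kt-\lambda_lt'|^2=\tfrac34(t+t')^2+\tfrac14\tau^2 .$$

For large $R$, the least nominal distance is thus within $\delta$ of $|\tau|/2$, and the least actual distance is within $5\delta$ of $|\tau|/2$. Separation fails if $|\tau|<190\delta$ and holds strictly if $|\tau|>210\delta$.

In case 1), different edges would produce an agreement slot with $|\tau|\le150\delta$. The spacing slot of $(k,l)$ has $\tau=t_l+300\delta-t_k>0$, so it forces $t_k-t_l\le110\delta$. Flight times differ by at most $24\delta$, which proves the claim.

In case 2), two visits occur only in spacing slots, where $\tau\ge250\delta$. ∎

Let $\mathcal B$ be the disk of radius $5R$ about the origin. At scale $R=1$, choose a square $Q$ with rational vertices such that

$$\operatorname{dist}(Q,\mathcal B)>\max\{3T,\ M\operatorname{diam}Q\}, \tag{7}$$

where $M\ge2$ is a prescribed integer. Also choose three disjoint smooth *exit curves*, from the home poses to the three points of a minimizer of $H$.

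Scaling this picture by $R$ preserves (7). Fix $R$ so large that Proposition 2 holds and all curvatures are below $1/2$ in absolute value. We also require that the exit curves are more than $100(1+d)$ apart, and that their endpoints are that far from $\partial Q$.

### C. The Network of Slaloms

A *chain* is a $C^1$ curve made of unit arcs shorter than $1/2$, turning alternately left and right, with the first and last turning left. Its *nodes* are its two endpoints and one chosen interior point on every arc other than the first and the last.

The part between consecutive nodes is a *link*. It consists of two arcs, of lengths $a$ and $b$ in this order, and its *gain* is $\sin a/\sin b$. The gain of a chain is the product of the gains of its links.

By (3), a left–right–left path of unit arcs, whose middle arc has length $\alpha\in(0,\pi)$ and mean heading $\psi$, displaces $z^+$ by

$$4\sin(\alpha/2)\,e^{i\psi}. \tag{8}$$

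So the end poses determine $\alpha$, $\psi$ and the other two lengths continuously. In particular, such a path persists under small changes of its end poses and, by scaling, of its radius.

A *network* has, for each robot, the following parts:

- a pose near home, called a *hub*, for each vertex of the automaton;
- two chains, called *routes*, for each edge, joining the corresponding hubs;
- an exit route, starting at the hub of the final vertex.

Routes that leave or enter the same hub share a piece of its left turning circle. Gluing them along these pieces gives a compact directed metric graph $\mathcal G$. Let $\Sigma$ be its image in the plane. Exit routes and routes of free edges are called *free*.

**Proposition 3.** *There is a network, with algebraic poses at all nodes and inflection points, that has the following properties.*

1. *The two routes of an edge are at distance less than $\delta$ from its short and long nominal curves, both in length and at equal arclength. The same holds for the exit routes and exit curves.*
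2. *No two distinct points of $\mathcal G$ have the same position and parallel tangents. No node shares its position with another point of $\mathcal G$.*
3. *The routes of robot $k$ for a non-free edge $e$ have gain $g_k(e)$.*

*Proof.* *Hubs.* Place the hubs at distinct points very close to the homes, with the home headings. Each outgoing route begins with a short piece of the left turning circle of its hub, and these pieces have distinct lengths. The route continues with a much shorter right arc and an equally short left arc. Incoming routes end in the mirror-image way. This gives pairwise disjoint embedded trees, one at each hub.

*Smooth curves.* Smooth the nominal curves and exit curves, and perturb them slightly so that they attach in a $C^1$ way to the tips of these trees. Property 1) holds for the resulting curves, and their curvature satisfies $|\kappa|<1$.

Equal positions with parallel tangents impose three conditions on a pair of points, which has two parameters. By the multijet transversality theorem [21], an arbitrarily small perturbation with fixed end poses removes all such pairs. Only finitely many crossings remain.

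*Chains.* Cut each smooth curve into pieces of small length $s$. Along one piece, $z^+$ moves a distance $(1-\kappa)s+O(s^2)$ in the direction $\theta+\kappa s/2+O(s^2)$, where $\theta$ and $\kappa$ are taken at its start. By (8), its end poses are joined by a left–right–left path with lengths

$$\frac{(1+\kappa)s}{4},\qquad\frac{(1-\kappa)s}{2},\qquad\frac{(1+\kappa)s}{4},$$

up to $O(s^2)$. These lengths are positive for small $s$. Replace every piece by this path. As $s\to0$, the resulting chains converge to the previous curves in position, heading and length, so 1) persists.

The first part of 2) persists too. Two points that are very close in $\mathcal G$ lie in one hub tree or on one short piece of a route, and so have different positions. For all other pairs it follows by compactness.

*Gains.* Choose the nodes away from the finitely many crossings, sliding a hub slightly along its circle if necessary. For small $s$, every route has a right-turning arc without crossings. If this arc has length $\alpha$ and its node is at distance $b$ from its start, it contributes the factor $\sin(\alpha-b)/\sin b$ to the gain. This factor takes every positive value for $b\in(0,\alpha)$, which gives 3).

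*Algebraic data.* Fix the combinatorial type, and describe a network by the positions and unit tangents at its nodes and inflection points. The networks satisfying 2) and 3) form a semialgebraic set defined over $\mathbb Q$. Algebraic points are dense in every such set [22]. Since 1) is an open condition, an algebraic network satisfies all three properties. ∎

### D. The Obstacles

Consider a node at position $v$ with heading $\vartheta$. Put $\sigma=1$ if its arc turns left and $\sigma=-1$ otherwise. A pose is *abeam* of $v$ if $\langle\zeta-v,e^{i\theta}\rangle=0$. An abeam pose near that of the node is described by its *slack* $p$ and its *clearance* $h$:

$$p=\sigma\sin(\theta-\vartheta),\qquad \zeta=v-h\,\sigma ie^{i\theta},\qquad z^\sigma=v+(1-h)\,\sigma ie^{i\theta}. \tag{9}$$

Positive slack means that the robot has turned early. We call the pose *standard* if $p\ne0$ and $h=p^2$. Write $E(p)=\sqrt{1-p^2}+ip$.

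**Lemma 2.** *Consider a link with lengths $a,b$ and gain $g$, and poses abeam of its two nodes with sufficiently small coordinates $(p,h)$ and $(p',h')$.*

1. *If $h,h'\ge0$ and a path with $|u|\le1$ joins the poses in time at most $\pi/2$, then $p'\le gp$.*
2. *There is a smooth increasing function $F(p)=gp+O(p^2)$ with the following property. If both poses are standard and $p'<F(p)$, they are joined by an arc–segment–arc path of any radius greater than, and sufficiently close to, 1. Its three lengths tend to $a,0,b$ as $p,p'\to0$ and the radius tends to 1.*

*Proof.* By symmetry, assume that the link turns left first and has its inflection at the origin with heading 0. Its nodes are $i-ie^{-ia}$ and $-i+ie^{-ib}$. By (9), the left center of the first pose minus the right center of the second is $i(2+\xi)$, where

$$\xi=e^{-ia}\big((1-h)E(p)-1\big)+e^{-ib}\big((1-h')E(-p')-1\big).$$

Put $\Gamma(p,h,p',h')=|2+\xi|^2-4$. Its linear part at zero is

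$$4\,(p\sin a-p'\sin b-h\cos a-h'\cos b).$$

So $\Gamma$ is strictly decreasing in $p'$, $h$ and $h'$ near zero. Expansion to second order gives

$$\Gamma(p,0,gp,0)=\big[(1-2\cos a)+g^2(1-2\cos b)-2g\cos(a-b)\big]p^2+O(p^3).$$

The bracket is negative because $a,b<1/2$. In case 1), Lemma 1 gives $\Gamma\ge0$. Hence $\Gamma(p,0,p',0)\ge0\ge\Gamma(p,0,gp,0)$, and so $p'\le gp$.

For 2), define $F$ by solving $\Gamma(p,p^2,p',p'^2)=0$ for $p'$ with the implicit function theorem. If $p'<F(p)$, then $\Gamma>0$, so the two closed turning disks are disjoint. They remain disjoint for a slightly larger radius. The path follows the first circle, the inner common tangent with the matching orientation, and the second circle. The limit of its lengths follows by continuity. ∎

A *spike* is an open isosceles triangle with a right angle at its apex. Its *axis* points from the apex into the triangle. At every hub, and at every node of a non-free route, place an *inner spike* with apex $v$ and axis $\sigma ie^{i\vartheta}$. It will enforce $h\ge0$.

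Register values are represented by slacks $p=\rho w$, with a small rational $\rho>0$ chosen below. At a hub with window $[c_1,c_2]$, take coordinates with $v=0$ and $\vartheta=0$. Place two *outer spikes*, with apexes

$$v_1=iE(\rho c_1)(1-e^{i\beta}),\qquad v_2=iE(\rho c_2)(1-e^{-i\beta})$$

and axes $-ie^{i\beta}$ and $-ie^{-i\beta}$. Here $\beta>0$ is a small constant with $e^{i\beta}$ algebraic.

**Lemma 3.** *Consider a pose abeam of this hub, with $p,h,\rho$ sufficiently small.*

1. *If $h\ge0$ and $|z^+-v_j|\ge1$ for $j=1,2$, then $\rho c_1\le p\le\rho c_2$.*
2. *If the pose is standard with $p=\rho(c_1+c_2)/2$, then $|z^+-v_j|>1$ for $j=1,2$.*

*Proof.* The function $D_j(p,h)=|z^+-v_j|^2-1$ vanishes at $(\rho c_j,0)$. At $p=h=\rho=0$, its gradient is $(2\sin\beta,-2\cos\beta)$ for $j=1$ and $(-2\sin\beta,-2\cos\beta)$ for $j=2$. These signs persist nearby, which gives 1). In case 2), $D_j=\rho\sin\beta+O(\rho^2)>0$. ∎

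By Proposition 3-2), the nodes have disjoint closed disks around them, each meeting $\Sigma$ only in the arc through its node and containing no inflection point. Fix $\beta$ and a rational spike height so small that, for all small $\rho$, each spike lies in the concentric disk of half the radius.

For $\epsilon>0$, let $P_\epsilon$ be a finite union of rational squares that contains $\Sigma$ in its interior and lies within distance $\epsilon$ of $\Sigma$. The region is

$$\Omega=(P_\epsilon\cup Q)\setminus(\text{all spikes}). \tag{10}$$

It is compact and polygonal, with algebraic vertices. It remains to choose first $\epsilon$ and then $\rho$.

## V. Analysis of the Motions

Let $X(w)$ be the state in which each robot $k$ has the standard pose of slack $\rho w_k$ at its start hub. Put $X_n=X(w^n)$. These states are algebraic and computable from $n$.

### A. Admissible Motions Produce Runs

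At signed arclength $s$ from a node $v$, the pose on its arc satisfies

$$\langle\zeta-v,e^{i\theta}\rangle=\sin s. \tag{11}$$

Hence there is $\eta_0>0$ with the following property. Among the poses of the network, taken in either direction, the only one that is abeam of a hub and within $\eta_0$ of it is the hub itself.

**Lemma 4.** *For every $\eta>0$ there is $\epsilon>0$ such that the following holds. Suppose a robot with $|u|\le1$ starts abeam of a hub, with pose within $\eta_0$ of it, and stays within $\epsilon$ of $\Sigma$ during $[0,2T]$. Then, on $[0,2T]$, its pose is within $\eta$ of the pose of a unit-speed forward path in $\mathcal G$ that starts at the hub.*

*Proof.* Otherwise there are counterexamples at one hub with $\epsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence of their poses converges uniformly to the pose of a unit-speed $C^1$ curve contained in $\Sigma$.

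The set $\Sigma$ is a finite union of arcs. Almost every time is an accumulation point of the times spent on one particular arc, and the curve is then tangent to that arc. By continuity, the position and tangent line of the curve are at all times those of a point of $\mathcal G$. By Proposition 3-2) and compactness, this point is unique and moves continuously.

By the choice of $\eta_0$, the curve starts at the hub with the forward heading. By continuity its heading remains the forward one. So it is a unit-speed forward path in $\mathcal G$, a contradiction. ∎

**Proposition 4.** *There is $\epsilon>0$ such that the following holds for all small $\rho$. Every admissible motion from $X_n$ that lasts forever, or that brings a robot to $Q$, determines a complete run with initial value $w^n$. Until the run ends, the robots follow the nominal curves of its edges and remain in $\mathcal B$.*

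*Proof.* *One robot.* Consider a robot that moves in $\Omega$ and satisfies the conclusion of Lemma 4, starting abeam of a non-final hub. Consider the first route of its forward path.

By (11) and the intermediate value theorem, the robot is abeam of each node of this route at a time within $O(\eta)$ of the nominal time, with $p,h=O(\eta)$. At the first node we use the starting time. If a node has an inner spike, then $h\ge0$, since otherwise (9) puts the robot inside the spike. On a non-free route, Lemma 2-1) therefore applies to every link, and gives

$$p_{\rm end}\le g_k(e)\,p_{\rm start}. \tag{12}$$

Suppose the end hub has a window. In the same way, the robot is abeam of each $v_j$ at a time within $\pi/2$ of its passage of the hub. Its pose is then within $O(\eta+\rho)$ of the corresponding pose on the hub arc. Because it avoids the outer spike, $v_j$ lies on the segment from $\zeta$ to $z^-$ at that time, so $|z^--v_j|\le1$. By Lemma 1, its left center at the hub satisfies $|z^+-v_j|\ge1$. Lemma 3-1) shows that $p_{\rm end}/\rho$ lies in the window.

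Fix $\eta$ so small that these arguments apply at all nodes for all small $\rho$. We also require that the position and time errors are below $\delta$, and that the end pose is within $\eta_0$ of the end hub. The robot then follows a nominal curve, by Proposition 3-1). Take $\epsilon$ from Lemma 4.

*The team.* We argue by induction. Suppose the robots have remained in $\mathcal B$ and are abeam of their hubs of one non-final vertex, within $\eta_0$, at times $t_k$ that differ by at most $150\delta$. This holds initially for small $\rho$.

By (7), the motion lasts beyond each $t_k+2T$, and no robot is in $Q$ by then. So the robots stay in $P_\epsilon$, and Lemma 4 applies. Each robot follows a nominal curve of an outgoing edge. By Proposition 2-1), these edges coincide, and the induction hypothesis holds at the next vertex.

Let $w_k(j)$ be the slack of robot $k$ at its $j$-th hub, divided by $\rho$. These numbers are bounded, lie in the windows, and satisfy (4) by (12). The induction continues forever or reaches the final vertex. ∎

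### B. Strict Runs Produce Strict Motions

**Proposition 5.** *For this $\epsilon$ and all small $\rho$, the following holds. If an infinite $\mu$-strict run has initial value $w^n$, then $X_n$ is strictly feasible. If a $\mu$-strict run with this initial value ends at the final vertex, then $X_n$ is deployable.*

*Proof.* Robot $k$ will pass its $j$-th hub in the standard pose of slack $\rho w_k(j)$. Let $p$ and $p'$ be two consecutive such slacks.

*Paths.* On a non-free route of gain $g$, the composition of the functions $F$ of Lemma 2 is at least $g(p-Cp^2)$. One constant $C$ serves all routes. If $C\rho<\mu$, then (5) shows that $p'$ is strictly below this value.

At each interior node, choose a nonzero slack slightly below $F$ of the preceding slack, so that the inequality on the last link remains strict. All these slacks are $O(\rho)$. Lemma 2-2) joins the corresponding standard poses with $|u|<1$.

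On a free route, use (8) with a radius slightly greater than 1 between consecutive left-turning nodes. At the interior ones, keep the poses of the route.

In both cases, as $\rho\to0$ and the radii tend to 1, the paths converge to the routes uniformly over all allowed $p$ and $p'$. So for small $\rho$ they lie in $\operatorname{int}P_\epsilon$ and follow the nominal curves.

*Obstacles.* By the same convergence, a path comes near a spike only on the circular arcs adjacent to its standard pose at that node.

The apex of an inner spike lies in the open turning disk of this pose, because $h>0$. For small $\rho$, so do its other two vertices. The closed spike thus lies in the open disk, and the path misses it.

The apex of an outer spike lies outside the closed turning disk, by Lemma 3-2). Its axis is almost radial and points outward, so the whole closed spike lies outside the disk. This remains true for a radius close enough to 1. Hence the paths lie in $\operatorname{int}\Omega$.

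*Separation.* Suppose robot $k$ passes its $j$-th hub at time $t_k$. Let it take the short route if $t_k\ge jT$, and the long route otherwise. By induction $|t_k-jT|\le12\delta$. Proposition 2-2) gives strict separation.

*Deployment.* From the final vertex, the robots fly their exit routes, which are far apart. Each arrives within $2\delta$ of its optimal point. It then joins its orbit by a Dubins path of radius 2, staying within $20+d$ of that point. These maneuvers lie in $\operatorname{int}Q$ and are more than $d$ apart. ∎

### C. Undecidability of Feasibility and Coverage

**Theorem 1.** *Let $d>0$ and let $M\ge2$ be an integer. There are a compact connected polygonal region $\Omega$ with holes and algebraic vertices, a square $Q\subset\Omega$, and a computable sequence of algebraic states $X_n$ of three CSURs (1), with the following properties.*

1. *If $\varphi(n)\in\{0,1\}$, then $X_n$ is deployable.*
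2. *If $\varphi(n)=2$, then $X_n$ is not feasible.*
3. *If $\varphi(n)$ is undefined, then $X_n$ is strictly feasible, but every admissible motion on $[0,\infty)$ from $X_n$ keeps all robots at distance at least $M\operatorname{diam}Q$ from $Q$.*

*In cases 2) and 3), no admissible motion from $X_n$, even of finite duration, brings a robot to $Q$.*

*Proof.* Take the region (10), with $\epsilon$ and a rational $\rho$ for which Propositions 4 and 5 hold.

By Proposition 1, a $\mu$-strict run reaches the final vertex in case 1). No complete run exists in case 2). In case 3), an infinite $\mu$-strict run exists, and every complete run is infinite. Propositions 4 and 5, together with (7), give all the claims about motions.

To make the region connected, replace it by the closure of the component of its interior that contains $\operatorname{int}Q$. This creates no new admissible motions. For each robot, the initial positions for all $n$ lie on a connected curve of standard poses in the interior, and some $X_n$ is deployable. Hence all the strict motions constructed above lie in this component. ∎

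The three cases describe teams that can deploy, teams that must eventually violate a constraint, and teams that can fly forever but never arrive. Only the initial state varies between them.

### D. Consequences for Control Design

Call a controller *computable* if it generates a solution of (1) on $[0,\infty)$ from every algebraic state, and one algorithm, given that state, evaluates the solution to any accuracy at any rational time. The controller may be centralized and may have memory. An example is a sampled-data controller with a rational period whose program always returns a rational input.

For a feasible state $X$, let $J(X)$ be the infimum of $\limsup_{t\to\infty}H(\zeta_1(t),\zeta_2(t),\zeta_3(t))$ over the admissible motions from $X$.

**Theorem 2.** *The following statements hold in the region of Theorem 1.*

1. *Feasibility, strict feasibility and deployability of algebraic states are undecidable. So is reachability of a certain fixed state, by admissible motions or by strict motions.*
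2. *Let $\mathcal S$ be a set of feasible states that contains every deployable state. Membership of algebraic states in $\mathcal S$ is undecidable. Moreover, $\mathcal S$ is not semialgebraic, nor definable in any o-minimal expansion of the real field.*
3. *Every computable controller violates (2) from some deployable algebraic state.*
4. *No computable function of $n$ bounds the time needed to reach $Q$ from the deployable states $X_n$.*
5. *No algorithm approximates $J$ within a factor smaller than $M$ on all strictly feasible algebraic states.*

*Proof.* 1) By Theorem 1, a test for any of the first three properties would separate $\varphi^{-1}(0)$ from $\varphi^{-1}(2)$. For the last, fix algebraic poses near the three optimal points used above. The deployed robots can reach these poses simultaneously, because each can absorb any sufficiently long delay on circles with radii in $[2,4]$. The same separation follows.

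2) A membership test would again separate these two sets. Next, the states $X_n$ lie on the semialgebraic curve $s\mapsto X(s,-s,1)$, at parameters that decrease to zero. Infinitely many of them lie in $\mathcal S$ and infinitely many do not. So the parameters at which the curve lies in $\mathcal S$ do not form a finite union of points and intervals. This excludes o-minimal definability [23].

3) Suppose a computable controller is admissible from every deployable $X_n$. If $\varphi(n)=\gamma\in\{0,1\}$, then Propositions 1 and 4 show that the resulting run begins with $e_\gamma$.

Let $t_0$ be a rational time within $\delta$ of the middle of the agreement slot $(1,2,e_0)$. Then $|\zeta_1(t_0)|\le3\delta$ if $\gamma=0$, and $|\zeta_1(t_0)|\ge R$ if $\gamma=1$. Computing $\zeta_1(t_0)$ to a fixed accuracy for every $n$ separates $\varphi^{-1}(0)$ from $\varphi^{-1}(1)$, a contradiction.

4) Each edge takes time at least $T-12\delta$. By Propositions 1 and 4, a computable time bound would bound the number of machine steps whenever $\varphi(n)=0$. Then $\varphi^{-1}(0)$ would be decidable, contradicting inseparability.

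5) Given any Turing machine, compute an index $n$ such that $\varphi(n)=0$ if that machine halts on empty input, and $\varphi(n)$ is undefined otherwise. In both cases $X_n$ is strictly feasible. Put $J_0=\frac12\operatorname{area}(Q)(\operatorname{diam}Q)^2$. Theorem 1 gives $J(X_n)\le J_0$ in the first case and $J(X_n)\ge M^2J_0$ in the second. Comparing the estimate with $MJ_0$ would decide the halting problem. ∎

Statements 1) and 3) show that neither part of Problem 1 has an algorithmic solution. Statement 2) applies to the set of states certified by a barrier function. If that set is decidable or semialgebraic, it omits states from which optimal coverage can be reached with all constraints strictly satisfied.

## VI. Discussion

The construction combines the two features left open in [1]. The obstacles supply memory, because a robot in a slalom carries its slack from one turn to the next. The separation constraint supplies communication, because the robots cannot wait and then pass one at a time.

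The constraint (2) concerns the positions of the robots, as obstacle avoidance requires, whereas [1] constrains virtual centers in a convex polygon. Our results say nothing against methods for that setting. They also leave room for conservative methods among obstacles. For instance, a state is feasible whenever each robot has a turning circle in $\Omega$ and these circles are at least $d$ apart. Theorem 2 shows that every sound and decidable test must give up some deployable states.

The results have three limitations. First, the robots are points with respect to the walls. Second, the spike apexes are placed exactly, and the margins of the strict motions shrink as the simulated computation grows. The theorems therefore do not cover a problem posed with a fixed positive tolerance. Third, the automaton uses its third register to carry information while another is reset, so the proof does not apply to two robots.

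## VII. Conclusion

For three constant-speed unicycles with bounded turn rate and a separation constraint, feasibility and attainability of optimal coverage are undecidable in one fixed polygon with holes and algebraic vertices. In that region, no decidable barrier certificate and no computable controller handles all deployable states. Reachability among polygons is decidable for one such robot [4], so the smallest team size at which it becomes undecidable is two or three. Determining which remains open.
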